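# Convergence and Termination of the Series for the Modified Likelihood Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear exponential and location-scale families, the modified likelihood root $r^\star$ has a formal expansion in powers of the likelihood root $r$, beginning with a location and a scale adjustment. We ask where this series converges and whether it can terminate. For balanced regression fits with $n$ observations and $p\le n$ parameters, it converges for $|r|$ up to a multiple of $n^{1/2}p^{-1/4}$, and we bound all its coefficients explicitly. This radius, and the order of every coefficient after the first, are attained in Poisson regression. In a linear exponential family, either the radius is finite for almost every value of the maximum likelihood estimate, or $r^\star=r$ identically. We characterize the second case, which includes non-normal models. In location-scale regression with analytic, strictly log-concave errors the radius is always finite.

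## 1. Introduction

A $p$-value for a scalar parameter is usually read from the normal distribution, after the data have been reduced to a statistic that is only approximately normal. The modified likelihood root of Barndorff-Nielsen (1986) greatly improves this approximation. The improvement is most needed when there are many nuisance parameters, or when multiple testing moves the rejection threshold far into the tail. These are also the settings in which an expansion of fixed order says least about what the modification does.

Let $l(\theta)$ be the log-likelihood from $n$ independent observations, where $\theta=(\psi,\lambda)\in\mathbb R^p$ and $\psi$ is the scalar parameter of interest. Write $\hat\theta$ for the maximum likelihood estimate, $\hat\theta_\psi=(\psi,\hat\lambda_\psi)$ for the constrained estimate, and $l_{\rm p}(\psi)=l(\hat\theta_\psi)$. The likelihood root and its modification are

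$$
r=\operatorname{sign}(\hat\psi-\psi)\,[2\{l_{\rm p}(\hat\psi)-l_{\rm p}(\psi)\}]^{1/2},\qquad 
r^\star=r+\frac1r\log\frac qr=r+r_{inf}+r_{np}.
$$

The statistic $q$, and the information and nuisance parameter adjustments of Pierce and Peters (1992), are recalled in §2.

Cakmak et al. (1998) showed that, without nuisance parameters, $r^\star$ is to leading order a shifted and rescaled $r$. Tang and Reid (2022) extended this to models with nuisance parameters, and continued the expansion to any order:

$$
r_{inf}=\sum_{k\ge1}a_kr^{k-1},\qquad r_{np}=\sum_{k\ge1}b_kr^{k-1}. \tag{1}
$$

The coefficients depend on the data but not on $\psi$, and are $O_p(n^{-k/2})$ for fixed $p$. Their expansion is asymptotic, and for growing $p$ they assume that the terms after the second are negligible.

We treat (1) as a power series, and write $R$ for the radius of convergence of

$$
h(r)=\log(q/r)=\sum_{k\ge1}(a_k+b_k)r^k .
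$$

For an analytic likelihood the implicit function theorem gives $R>0$. The questions are how $R$ depends on $n$ and $p$, and whether it can be infinite, as it would be if $r^\star$ were exactly linear or polynomial in $r$.

For the first question, put $\alpha_k=\tfrac12\max(\lfloor k/2\rfloor-1,0)$, which is the sequence $0,0,0,\frac12,\frac12,1,1,\dots$. For fits that are balanced in the sense of §2, we prove

$$
|a_k|\le C^k\frac{p^{\alpha_k}}{n^{k/2}},\qquad |b_k|\le C^k\frac{p^{1+\alpha_k}}{n^{k/2}},\qquad R\ge c\,n^{1/2}p^{-1/4}.
$$

The underlying bounds are deterministic and hold for every $p$. One family of Poisson designs attains the order of the radius and the orders of $a_k$ and $b_k$ for all $k\ge2$. Thus the information adjustment can depend on the dimension, but only from its fourth coefficient onwards.

For the second question, we show that in a linear exponential family $r^\star$ is a polynomial in $r$ on a set of estimates of positive measure only if $r^\star\equiv r$. The latter can happen outside the normal model, through exact cancellation of $r_{inf}$ and $r_{np}$.

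The closest earlier results concern leading terms. Tang and Reid (2020) bound the two adjustments when $p=O(n^\alpha)$ with $\alpha<1/2$, Sartori (2003) treats stratified models, and DiCiccio, Kuffner and Young (2015) study the means of the adjustments. Katsevich and Katsevich (2026) give asymptotic expansions of arbitrary order for high-dimensional Laplace integrals. For the gamma distribution, convergence of the related series for the Wald statistic is classical (Temme, 1979). Our second question resembles the problem of exact saddlepoint approximations (Daniels, 1980; Blæsild and Jensen, 1985), but has a different answer. Our results describe $r^\star$ as a function of $r$; they do not assert that it is approximately normal when $p$ is large.

Assumptions are given in §2. We prove convergence in §3 and sharpness in §4, and treat termination in §5. Three explicit examples are in §6, and §7 contains two auxiliary lemmas.

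### 1.1 Notation

The observed information is $j(\theta)=-l_{\theta\theta}(\theta)$, with $\hat\jmath=j(\hat\theta)$ and $j_{\rm p}=-l_{\rm p}''$. We write $|A|$ for a determinant, $\|\cdot\|$ for the Euclidean or operator norm over $\mathbb C$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The relation $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$. The truncated statistic is

$$
r^\star_m=r+\sum_{k=1}^m(a_k+b_k)r^{k-1},
$$

so $r_2^\star$ is the location and scale adjustment of $r$.

## 2. Background and Assumptions

Throughout, $l$ is real-analytic near $\hat\theta$ and $\hat\jmath$ is positive definite. By $\hat\lambda_\psi$ we mean the analytic solution of $l_\lambda=0$ through $\hat\theta$. This is the constrained maximizer when $l$ is concave in some parametrization of $\lambda$. Define

$$
t=(\hat\psi-\psi)j_{\rm p}^{1/2}(\hat\psi),\qquad s=\frac{l_{\rm p}'(\psi)}{j_{\rm p}^{1/2}(\hat\psi)},\qquad \rho=\left\{\frac{|j_{\lambda\lambda}(\hat\theta)|}{|j_{\lambda\lambda}(\hat\theta_\psi)|}\right\}^{1/2}.
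$$

The following assumption is used in §3 and §4 only. It says that each observation enters analytically through a few linear predictors.

**Assumption 1.** There are weights $m_i>0$ and real $d\times p$ matrices $Z_i$, with $\sum_i m_iZ_i^\top Z_i\preceq\hat\jmath$, such that

$$
l(\hat\theta+\vartheta)=l(\hat\theta)-\tfrac12\vartheta^\top\hat\jmath\,\vartheta-\sum_{i=1}^n m_i\,g_i(Z_i\vartheta)\qquad\text{when }\max_i\|Z_i\vartheta\|<1 .
$$

Each $g_i$ is holomorphic on the unit ball of $\mathbb C^d$, is real at real points, and vanishes at $0$ together with its first two derivatives. Its third derivative has norm at most $1$ on the ball, as a trilinear form.

Let $e_1$ be the coordinate vector of $\psi$, and put $w=\hat\jmath^{-1}e_1/(e_1^\top\hat\jmath^{-1}e_1)^{1/2}$. Let $N>0$ and $P\ge1$ be any numbers with

$$
\max_i\|Z_iw\|^2\le\frac1N,\qquad \max_i\operatorname{tr}(Z_i\hat\jmath^{-1}Z_i^\top)\le\frac PN. \tag{2}
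$$

They act as an effective sample size and an effective dimension, and can be computed from the fit. We call a sequence of fits with $p\le n$ *balanced* if we can take $N\asymp n$ and $P\asymp p$. Roughly, no observation then has much more than the average influence on $\hat\psi$, or much more than the average leverage.

### 2.1 Linear Exponential Family

Here $l(\theta)=\theta^\top S-K(\theta)$, where $K''$ is positive definite on the interior $\Theta$ of the natural parameter space. We have $q=t\rho$ (Brazzale, Davison and Reid, 2007, Ch. 8), and

$$
r_{inf}=r^{-1}\log(t/r),\qquad r_{np}=r^{-1}\log\rho .
$$

In logistic and Poisson regression, $K(\theta)=\sum_ic(x_i^\top\theta)$, and Assumption 1 holds whenever $\hat\theta$ exists. Take $Z_i=4x_i^\top$ and $m_i=c''(x_i^\top\hat\theta)/16$. It suffices that $|c'''(\eta+z)|\le4c''(\eta)$ for real $\eta$ and complex $|z|\le1/4$.

For the Poisson model this is immediate. For the logistic model we may assume by symmetry that $\pi=c'(\eta)\le1/2$. Since $|e^z-1|\le0.3$,

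$$
\frac{|c'''(\eta+z)|}{c''(\eta)}=\frac{|e^z|\,|1-\pi-\pi e^z|}{|1-\pi+\pi e^z|^3}\le\frac{1.3}{0.85^3}<4 .
$$

Lemma 7.2 gives design conditions under which these fits are balanced with probability tending to one.

### 2.2 Location-Scale Family

Here $y_i=x_i^\top\beta+\sigma\epsilon_i$, where the errors have known density $f$. We take $\theta=(\beta,\log\sigma)$ and $\psi=\beta_1$. Then $q=s/\rho$, and

$$
r_{inf}=r^{-1}\log(s/r),\qquad r_{np}=-r^{-1}\log\rho .
$$

Consider Student errors with $\nu$ degrees of freedom and standardized residuals $\hat\epsilon_i$. Define $W_i$ by $W_i(\theta-\hat\theta)=(z_1,z_2)^\top$, where $z_1=x_i^\top(\beta-\hat\beta)/\hat\sigma$ and $z_2=\log(\sigma/\hat\sigma)$. Up to a constant, observation $i$ contributes to $-l$ the term

$$
z_2+\frac{\nu+1}2\log\frac{\nu+(\hat\epsilon_i-z_1)^2e^{-2z_2}}{\nu+\hat\epsilon_i^2}.
$$

The ratio is within $1/2$ of $1$ on a complex ball whose radius depends only on $\nu$. By Cauchy's inequalities, the third derivatives are bounded on a smaller ball, uniformly in $\hat\epsilon_i$. Hence, if $\sum_iW_i^\top W_i\preceq C_0\hat\jmath$, Assumption 1 holds with $Z_i=C_1W_i$ and $m_i=1/(C_0C_1^2)$, for a large enough $C_1$ depending only on $\nu$ and $C_0$.

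## 3. Convergent expansions of $r_{inf}$ and $r_{np}$

As $\psi$ leaves $\hat\psi$, the linear predictors move at two speeds. The tangent to the curve $\hat\theta_\psi$ moves each of them by at most $|t|/N^{1/2}$, while its curvature can move a few of them by about $P^{1/2}t^2/N$. We therefore put

$$
\xi=N^{-1/2}t,\qquad \zeta=P^{1/2}\xi^2, \tag{3}
$$

and treat $\xi$ and $\zeta$ as independent complex variables.

Let $D_\epsilon=\{|\xi|<\epsilon,\ |\zeta|<\epsilon\}$. Call a function on $D_\epsilon$ *admissible* if it equals $c\,\xi+\xi^2F(\xi,\zeta)$, with $c$ constant and $F$ holomorphic. Admissibility is preserved by sums, by products, and by composition with holomorphic functions that vanish at $0$. It is also preserved by $\mathcal D=\xi\partial_\xi+2\zeta\partial_\zeta$, which acts as $t\,d/dt$ on the curve (3).

**Lemma 3.1.** *Under Assumption 1 there are functions $U$ and $\tilde L$ on $D_{1/4}$ such that $U-1$ and $\tilde L$ are admissible,*

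$$
|U-1|\le\tfrac14,\qquad |\tilde L|\le\max(p,P),
$$

*and, on the curve (3), $r^2=t^2U$ and $\log\rho=-\tilde L/2$.*

*Proof.* Choose linear coordinates in which $\hat\jmath=I$. Then $\|w\|=1$ and $\theta-\hat\theta=-tw+u$, where $u$ ranges over $w^\perp$ when $\psi$ is fixed. Let $\Pi$ be the projection onto $w^\perp$. Put $\omega_i=-N^{1/2}Z_iw$ and $Y_i=(N/P)^{1/2}Z_i$, so that $\|\omega_i\|\le1$ and $\|Y_i\|_F\le1$ by (2). Since $\sum m_iZ_i^\top Z_i\preceq I$, for complex vectors $v$ and $z_i$ we have

$$
\begin{gathered}
\sum m_i\|Z_iv\|^2\le\|v\|^2,\qquad \Big\|\sum m_iZ_i^\top z_i\Big\|^2\le\sum m_i\|z_i\|^2,\\
\sum m_i\|\omega_i\|^2\le N,\qquad\sum m_i\|Z_i\|_F^2\le p .
\end{gathered}\tag{4}
$$

Also $\|g_i''(z)\|\le\|z\|$, $\|g_i'(z)\|\le\|z\|^2/2$ and $|g_i(z)|\le\|z\|^3/6$.

**The constrained estimate.** Write $u=N^{1/2}\xi^2v$. The argument of $g_i$ becomes $\eta_i=\xi\omega_i+\zeta Y_iv$, and the likelihood equation $u+\Pi\sum m_iZ_i^\top g_i'(\eta_i)=0$ becomes

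$$
v=\mathcal T(v):=-\Pi\sum_i m_iZ_i^\top\left\{\frac{g_i'(\xi\omega_i)}{N^{1/2}\xi^2}+\int_0^1g_i''(\xi\omega_i+x\zeta Y_iv)\,dx\;Z_iv\right\}.
$$

The right side is defined and holomorphic for all $(\xi,\zeta)\in D_{1/4}$ and $\|v\|\le1$. By (4), $\|\mathcal T(0)\|\le1/2$. The derivative of $\mathcal T$ on the complexification of $w^\perp$ is $-E$, where

$$
E=\Pi\sum_im_iZ_i^\top g_i''(\eta_i)Z_i\Pi,\qquad\|E\|\le\tfrac12 .
$$

So $\mathcal T$ is a contraction of the closed unit ball. Its fixed point $v(\xi,\zeta)$ is a uniform limit of iterates, and is therefore holomorphic on $D_{1/4}$. For real $t$ on the curve (3), it gives $\hat\theta_\psi$.

**The likelihood root.** We have $r^2=t^2+u^\top u+2\sum m_ig_i(\eta_i)$. Expanding $g_i$ about $\xi\omega_i$ gives $r^2=t^2U$, with $U=1+\xi F_0(\xi)+\xi^2F_1(\xi,\zeta)$ and

$$
\begin{aligned}
F_0&=\frac2{N\xi^3}\sum m_ig_i(\xi\omega_i),\\
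F_1&=v^\top v+\frac{2}{N^{1/2}\xi^2}\sum m_ig_i'(\xi\omega_i)^\top Z_iv\\
&\quad+2\sum m_i\int_0^1(1-x)(Z_iv)^\top g_i''(\xi\omega_i+x\zeta Y_iv)Z_iv\,dx .
\end{aligned}
$$

By (4), $|F_0|\le1/3$ and $|F_1|\le5/2$. Hence $|U-1|\le1/12+5/32<1/4$.

**The determinant.** Let $L(\xi,\zeta)=\operatorname{tr}\log(I+E)$, with $E$ evaluated at the fixed point. Then $L(0,0)=0$ and $|L|\le p\log2$, and $\log\rho=-L/2$ on (3). Since $g_i''$ is $1$-Lipschitz, (4) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\|E(\xi,\zeta)-E(\xi,0)\|_*&\le|\zeta|\sum m_i\|Z_i\|_F^2\|Y_iv\|\\
&=|\zeta|\sum m_i\|Y_i\|_F\|Z_i\|_F\|Z_iv\|\le p^{1/2}|\zeta| .
\end{aligned}
$$

On the segment joining these two matrices, $(I+E)^{-1}$ has norm at most $2$. Therefore $|L(\xi,\zeta)-L(\xi,0)|\le2p^{1/2}|\zeta|$. The function

$$
\tilde L=L(\xi,0)+P^{1/2}\xi^2\,\frac{L(\xi,\zeta)-L(\xi,0)}{\zeta}
$$

is admissible, equals $L$ on (3), and is bounded by $p\log2+(pP)^{1/2}/8\le\max(p,P)$. ∎

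**Theorem 3.2.** *Under Assumption 1, for both families and all $k\ge1$,*

$$
|a_k|\le3\cdot19^k\,\frac{P^{\alpha_k}}{N^{k/2}},\qquad|b_k|\le3\cdot19^k\max(p,P)\,\frac{P^{\alpha_k}}{N^{k/2}} .
$$

*The series (1) converge to $r_{inf}$ and $r_{np}$ for $|r|<R_0:=N^{1/2}P^{-1/4}/19$.*

*Proof.* Since $r=tU^{1/2}$ and $s=r\,dr/dt$,

$$
\log\frac tr=-\tfrac12\log U,\qquad\log\frac sr=\tfrac12\log U+\log\left(1+\tfrac12\mathcal D\log U\right),\qquad\log\rho=-\tfrac12\tilde L .
$$

On $D_{1/4}$ we have $|\log U|\le\log(4/3)$, so Cauchy's inequalities give $|\frac12\mathcal D\log U|<1/2$ on $D_{1/8}$. Each of the three right sides is thus an admissible function $F$ on $D_{1/8}$. It satisfies $|F|\le M$, with $M=1$ for the first two and $M=\max(p,P)$ for the third.

By Lagrange inversion, the coefficient of $r^k$ in $F$ is $1/k$ times the coefficient of $t^k$ in $(\mathcal DF)U^{-k/2}$. This last function is admissible, and is bounded by $3M(4/3)^{k/2}$ on $D_{1/16}$. Its monomials $\xi^{k_1}\zeta^{k_2}$ with $k_1+2k_2=k$ therefore have coefficients of modulus at most

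$$
3M(4/3)^{k/2}16^k\le3M\cdot19^k .
$$

At most $k$ such monomials occur, and on (3) each equals $P^{k_2/2}N^{-k/2}t^k$. Admissibility forces $k_2=0$ or $k_1\ge2$, so $k_2/2\le\alpha_k$. This proves the bounds. As $\alpha_k\le k/4$, the series converge for $|r|<R_0$.

For real $|t|<N^{1/2}P^{-1/4}/8$, the curve (3) lies in $D_{1/8}$. There $dr/dt=s/r>0$ and $r^2\ge3t^2/4$. Hence $r$ covers $(-R_0,R_0)$, and the adjustments are real-analytic functions of $r$ on that interval. They therefore equal the sums of their series. ∎

**Corollary 1.** *For balanced fits and each fixed $m\ge0$, uniformly in $|r|\le R_0/2$,*

$$
r^\star-r^\star_m=O\left(\sum_{k=m+1}^{m+2}\frac{p^{1+\alpha_k}}{n^{k/2}}|r|^{k-1}\right). \tag{5}
$$

*In the same range, $r_{inf}=O(n^{-1/2})$ and $r_{np}=O(pn^{-1/2})$. If $p=O(n^{2/3})$ and $r=o(n^{1/2}p^{-3/8})$, then $\Phi(\pm r^\star)/\Phi(\pm r_2^\star)\to1$.*

*Proof.* We have $\alpha_{k+2}\le\alpha_k+1/2$. So, in either series, the bound on term $k+2$ is at most $(r/R_0)^2\le1/4$ times the bound on term $k$. Each tail is then at most $4/3$ times the sum of the bounds on its first two terms. This gives (5) and the orders of the two adjustments.

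For the last claim, put $M_n=n^{1/2}p^{-3/8}$. Then $1+|r^\star|+|r_2^\star|=o(M_n)$, and (5) gives

$$
(1+|r^\star|+|r_2^\star|)\,|r^\star-r_2^\star|=o\left(\frac{pM_n^3}{n^{3/2}}+\frac{p^{3/2}M_n^4}{n^2}\right)=o(1).
$$

The claim follows because $|(\log\Phi)'(x)|\le1+|x|$. ∎

*Remark 1.* For bounded $r$, (5) gives $r^\star=r_2^\star+O(pn^{-3/2})$ for all $p\le n$. For balanced fits this justifies the neglect of higher terms that is assumed in Tang and Reid (2022, §4). In the location-scale family they obtain, under different conditions, $r_{inf}=O_p\{\max(p/n^{1/2},p^2/n)\}$. Under Assumption 1 and balance, the dependence on $p$ disappears.

## 4. Sharpness in High Dimensions

Consider Poisson regression with $p=J+2$ parameters $(\psi,\lambda_0,\dots,\lambda_J)$, and let $n_1\ge1$. For each $1\le i\le J$ and each of the four choices of sign, take $n_1$ observations with linear predictor $\lambda_0\pm\psi\pm\lambda_i$. Take a further $12n_1$ observations with linear predictor

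$$
\eta=\psi+J^{1/2}\lambda_0 .
$$

Put $n_0=4n_1J$, so that $n=n_0(1+3/J)$. Suppose that $\hat\theta=0$, as happens when every count equals $1$.

Direct calculation gives $\hat\jmath\succeq n_0\operatorname{diag}(1,1,J^{-1},\dots,J^{-1})$ and

$$
j_{\rm p}(\hat\psi)=n_0\left(1+\frac3{4J}\right),\qquad w=j_{\rm p}^{-1/2}(\hat\psi)\left(1,-\tfrac34J^{-1/2},0,\dots,0\right)^\top .
$$

Thus $x_i^\top\hat\jmath^{-1}x_i\le p/n_0$ and $|x_i^\top w|\le2n_0^{-1/2}$ for every observation. The fit is balanced, with $N=n_0/64$ and $P=p$.

**Theorem 4.1.** *In this model, as $p\to\infty$ and uniformly in $n_1$,*

$$
R\asymp n^{1/2}p^{-1/4},
$$

*and for each fixed $k\ge2$, $|a_k|\asymp p^{\alpha_k}n^{-k/2}$ and $|b_k|\asymp p^{1+\alpha_k}n^{-k/2}$.*

*Proof.* By symmetry, the constrained estimates of $\lambda_1,\dots,\lambda_J$ are zero. Put $\delta=J^{-1/4}$, $\psi=\delta\chi$ and $\bar r=-r/(\delta n_0^{1/2})$. Then $\lambda_0=\delta^2(\eta-\delta\chi)$, and along the profile

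$$
\tfrac12\delta^2\bar r^2=e^{\lambda_0}\cosh\psi-1-\lambda_0+3\delta^4(e^\eta-1-\eta). \tag{6}
$$

The likelihood equation for $\lambda_0$ is $e^{\lambda_0}\cosh\psi=1-3\delta^2(e^\eta-1)$, or

$$
\eta-\delta^{-2}\log\{1-3\delta^2(e^\eta-1)\}=\delta\chi-\delta^{-2}\log\cosh(\delta\chi). \tag{7}
$$

The matrix $j_{\lambda\lambda}$ is diagonal along the profile, and

$$
\rho^{-2}=\tfrac14\{1-3\delta^2(e^\eta-1)\}^J\,\{1+3e^\eta-3\delta^2(e^\eta-1)\}. \tag{8}
$$

Equation (7) extends holomorphically to $\delta=0$. It reads $\varphi(\eta)=z+O(\delta^2)$, where

$$
\varphi(\eta)=\eta+3(e^\eta-1),\qquad z=\delta\chi-\chi^2/2 .
$$

**Coefficients.** In this part, $O(\delta^i)$ means $\delta^i$ times a function holomorphic in $(\chi,\delta)$ near the origin. Let $\Omega(z)=\sum_{i\ge1}\Omega_iz^i$ be the local inverse of $\varphi$, and let $I(z)=\int_0^z\Omega$. By Lemma 7.1, $\Omega_1=1/4$ and no $\Omega_i$ is zero. We have

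$$
\eta=\Omega(z)+O(\delta^2),\qquad 3(e^\eta-1)=z-\Omega(z)+O(\delta^2).
$$

Since $l_{\rm p}'(\psi)=l_\psi(\hat\theta_\psi)$,

$$
\begin{aligned}
\frac{d}{d\chi}\frac{\bar r^2}2&=\frac{e^{\lambda_0}\sinh(\delta\chi)}\delta+3\delta^3(e^\eta-1)\\
&=\chi+\delta^2\left\{\frac{\chi^3}6-\frac{3\delta\chi^2}2+(\chi-\delta)\Omega(z)\right\}+O(\delta^4).
\end{aligned}
$$

Integrating, with $dz/d\chi=\delta-\chi$, gives

$$
\frac{\bar r^2}{\chi^2}=1+2\delta^2\left\{\frac{\chi^2}{24}-\frac{\delta\chi}2-\frac{I(z)}{\chi^2}\right\}+O(\delta^4).
$$

In particular $\chi=\bar r+O(\delta^2)$. Put $z_0=-\bar r^2/2$ and expand in $\delta$. Using $t/r=(1+3\delta^4/4)^{1/2}\chi/\bar r$ and (8), we find

$$
\begin{aligned}
\log\frac tr&=\delta^2\left\{\frac{I(z_0)}{\bar r^2}-\frac{\bar r^2}{24}\right\}+\delta^3\left\{\frac{\Omega(z_0)}{\bar r}+\frac{\bar r}2\right\}+O(\delta^4),\\
2\log\rho&=\delta^{-2}\{z_0-\Omega(z_0)\}+\delta^{-1}\bar r\,\{1-\Omega'(z_0)\}+O(1).
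\end{aligned}
$$

In each line, the first term is even in $\bar r$ and contains every power $\bar r^{2i}$, $i\ge1$, with nonzero coefficient. For $\bar r^2$ in the first line, this is because $1/32-1/24\ne0$. The second term is odd and contains every power $\bar r^{2i+1}$, $i\geq 1$, with nonzero coefficient. Substituting $\bar r=-r/(\delta n_0^{1/2})$, for $k\in\{2i,2i+1\}$ we obtain

$$
n_0^{k/2}|a_k|\asymp\delta^{2-2i}=J^{\alpha_k},\qquad n_0^{k/2}|b_k|\asymp\delta^{-2-2i}=J^{1+\alpha_k}.
$$

**Radius.** The lower bound is Theorem 3.2. For the upper bound, we continue the profile to a complex point at which $j_{\lambda\lambda}$ is singular.

Fix $\eta_0<0$ and let $\eta_*=\mathrm i\pi-\log3$. The function $\varphi$ has no zero on the segment from $\eta_0$ to $\eta_*$, because $\varphi(\eta_0)<0$ and $\operatorname{Im}\varphi(\eta)>0$ for $0<\operatorname{Im}\eta\le\pi$. Choose a bounded convex neighbourhood $V$ of the segment, with $\varphi\ne0$ on its closure. Let $\chi_0=(-2\varphi)^{1/2}$ on $V$, with $\chi_0(\eta_0)>0$.

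For small $\delta$, the implicit function theorem solves (7) for $\chi$ as a holomorphic function of $\eta\in V$, with $\chi\to\chi_0$ uniformly as $\delta\to0$. By (6), $\bar r^2=\chi^2+O(\delta^2)$. So $\bar r$ is also holomorphic on $V$ and tends uniformly to $\chi_0$. For real $\eta$ near $\eta_0$, these functions describe the real profile.

Suppose that $R>2\delta n_0^{1/2}\sup_V|\chi_0|$. The identity

$$
t^2e^{-2h(r)}=r^2\rho^{-2}
$$

holds along the real profile while $|r|<R$, by analyticity. Both sides are holomorphic functions of $\eta\in V$, so it holds on $V$. The left side has no zero there. By (8), the right side vanishes when $e^\eta=-(1+3\delta^2)/(3-3\delta^2)$, and for small $\delta$ this has a solution in $V$ near $\eta_*$. The contradiction gives $R=O(\delta n_0^{1/2})$. ∎

*Remark 2.* The range for tail areas in Corollary 1 is also sharp. In this model, let $p\to\infty$ with $p=O(n^{2/3})$, and take $r=n^{1/2}p^{-3/8}$. Theorem 3.2 and (5) with $m=4$ give

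$$
r(r^\star-r_2^\star)=(a_4+b_4)r^4+o(1).
$$

By Theorem 4.1 this is bounded away from zero, so $\Phi(-r^\star)/\Phi(-r_2^\star)$ does not tend to $1$. The same is true of $r_3^\star$. Adding the quadratic term therefore does not extend the range in the worst case.

## 5. $r^\star$ as a polynomial in $r$

We now ask whether $R$ can be infinite. In this section $n$ and $p$ are fixed.

### 5.1 Linear Exponential Family

Setting $S=K'(\hat\theta)$ defines the series for every $\hat\theta\in\Theta$. The coefficients $c_k=a_k+b_k$ are then real-analytic functions on the connected set $\Theta$.

We use the local coordinates $(\psi,\mu)$, where $\mu=K_\lambda(\theta)$ is constant along each profile. Put $G(\psi,\mu)=K(\theta)-\lambda^\top\mu$ and $\Delta(\psi,\mu)=|j_{\lambda\lambda}(\theta)|$. Since $G_\mu=-\lambda$ and $G_\psi=K_\psi$,

$$
j_{\rm p}=G_{\psi\psi},\qquad\Delta=|-G_{\mu\mu}|^{-1}. \tag{9}
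$$

If $p=1$, then $\mu$ is absent and $\Delta=1$.

Fix $\mu$ and suppress it from the notation. Write $a=\hat\psi$, let $h_a$ be the corresponding function $h$, and let $T_a(\psi)=G(a)+G'(a)(\psi-a)$ be the tangent to $G$ at $a$. The definitions of $r$ and $q$ give

$$
r^2=2\{G(\psi)-T_a(\psi)\},\qquad r^2e^{2h_a(r)}\Delta(\psi)=G''(a)\Delta(a)(a-\psi)^2 . \tag{10}
$$

The next lemma shows that if every $h_a$ is entire, the graph of $G$ is a conic. We use the following case of a theorem of Rudin (1968): a closed analytic curve in $\mathbb C^2$ is algebraic if, in some linear coordinates, it lies in a region $|z_2|\le C(1+|z_1|)$.

**Lemma 5.1.** *Let $G$ and $\Delta$ be holomorphic on a disc $\mathcal U\subset\mathbb C$, with $G''\Delta$ nowhere zero. Suppose that for every $a\in\mathcal U$ there is an entire function $h_a$ such that, for each $\psi\in\mathcal U$, (10) holds for some $r$. Then $3G''G^{(4)}=4(G''')^2$.*

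*Proof.* Put $C_a=G''(a)\Delta(a)$. For $(\psi,z)\in\mathbb C^2$, let $\pm r_a$ be the square roots of $2\{z-T_a(\psi)\}$. For distinct $a,b\in\mathcal U$, define

$$
F_{ab}(\psi,z)=\prod\left\{C_b(b-\psi)^2r_a^2e^{2h_a(\pm r_a)}-C_a(a-\psi)^2r_b^2e^{2h_b(\pm r_b)}\right\},
$$

where the product is over the four choices of sign. The product is even in $r_a$ and in $r_b$, so $F_{ab}$ is entire on $\mathbb C^2$. It is nonzero when $\psi=a$ and $z\ne G(a)$. By (10), it vanishes on the graph of $G$.

The graph therefore lies in a closed irreducible analytic curve $\mathcal C\subset\mathbb C^2$. By the identity theorem, every $F_{ab}$ vanishes on $\mathcal C$. Exponentials have no zeros, so at every point of $\mathcal C$,

$$
(b-\psi)\{z-T_a(\psi)\}=0\iff(a-\psi)\{z-T_b(\psi)\}=0 .
$$

This has two consequences for each $a\in\mathcal U$.

(i) The vertical line $\psi=a$ meets $\mathcal C$ only at $(a,G(a))$.

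(ii) The tangent line $z=T_a(\psi)$ meets $\mathcal C$ only at $(a,G(a))$. Indeed, any other common point would satisfy $z=T_b(\psi)$ for all $b\in\mathcal U$, whereas $\partial T_b(\psi)/\partial b=G''(b)(\psi-b)$ is not identically zero.

Fix $a_1\in\mathcal U$ and put $\gamma=G'(a_1)$. Suppose that $|z/\psi-\gamma|$ is small enough and $|\psi|$ is large enough. By Rouché's theorem on a small circle about $a_1$, the equation

$$
G'(a)+\frac{G(a)-aG'(a)}\psi=\frac z\psi
$$

then has a solution $a\in\mathcal U$. So $(\psi,z)$ lies on a tangent line, and by (ii) it is not on $\mathcal C$. Hence $|\psi|\le C(1+|z-\gamma\psi|)$ on $\mathcal C$, and $\mathcal C$ is algebraic.

For all but finitely many $\psi$, the irreducible polynomial defining $\mathcal C$ has as many distinct roots in $z$ as its degree in $z$. By (i) that degree is one. Thus $G=Q_1/Q_2$ for coprime polynomials $Q_1$ and $Q_2$.

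By (ii), the polynomial $Q_1-T_aQ_2$ vanishes only at $a$. The zero is exactly double because $G''(a)\ne0$, so this polynomial is quadratic for every $a\in\mathcal U$. Subtracting two such polynomials with different slopes $G'(a)$ gives $\deg Q_2\le1$, and then $\deg Q_1\le2$. So $G$ is either a quadratic, or an affine function plus $c/(\psi-\psi_1)$. Both satisfy the stated equation. ∎

**Theorem 5.2.** *For a linear exponential family the following are equivalent.*

*(a) $R=\infty$ for all $\hat\theta$ in a set of positive Lebesgue measure.*

*(b) The location and scale coefficients $c_1$ and $c_2$ vanish on $\Theta$.*

*(c) For every $\hat\theta$ and for $\psi$ near $\hat\psi$, the function $j_{\rm p}(\psi)^{-1/3}$ is affine, and $|j_{\lambda\lambda}(\hat\theta_\psi)|$ is a constant multiple of it.*

*(d) Every $c_k$ vanishes on $\Theta$; that is, $r^\star\equiv r$.*

*Proof.* Clearly (d) implies (a) and (b).

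**(b) implies (c).** Write $G_k$ for $G^{(k)}(a)$, and let $\tau=\psi-a$. By (10),

$$
-2h_a=\left\{\frac{G_3}{3G_2}+(\log\Delta)'\right\}\tau+\left\{\frac{G_4}{12G_2}-\frac{G_3^2}{18G_2^2}+\frac{(\log\Delta)''}2\right\}\tau^2+O(\tau^3).
$$

Under (b), both braces vanish for all $a$. The first gives $\Delta\propto G_2^{-1/3}$. The second then becomes $3G_2G_4=4G_3^2$, which is equivalent to $(G_2^{-1/3})''=0$.

**(c) implies (d).** If $G''=\Lambda^{-3}$ with $\Lambda$ affine, then integrating twice gives

$$
r^2=2\{G(\psi)-T_a(\psi)\}=\frac{(\psi-a)^2}{\Lambda(a)^2\Lambda(\psi)},\qquad e^{2h_a(r)}=\frac{\Lambda(\psi)\Delta(a)}{\Lambda(a)\Delta(\psi)}. \tag{11}
$$

The last ratio equals $1$ when $\Delta\propto\Lambda$.

**(a) implies (d).** Choose a box in the coordinates $(a,\mu)$ in which $\{R=\infty\}$ has positive measure. By Fubini's theorem, there is a set of $\mu$ of positive measure for which the section $\mathcal E=\{a:R=\infty\}$ has positive length. Fix such a $\mu$.

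We first pass from real to complex values of $a$. Let $a_0$ be a density point of $\mathcal E$. The function $h_a(r)$ is jointly holomorphic near $(a_0,0)$. So on a small closed disc $\mathcal U_0$ centred at $a_0$, the $c_k$ are holomorphic and satisfy $|c_k|\le M^k$. We may also assume that $G''\Delta\neq0$ on $\mathcal U_0$, and that (10) holds for all $a,\psi\in\mathcal U_0$.

By Egorov's theorem, there is a compact set $\mathcal E'\subset\mathcal E\cap\mathcal U_0$ of positive length such that $\epsilon_k=\sup_{\mathcal E'}|c_k|^{1/k}\to0$. In the open upper half of $\mathcal U_0$, the two-constants theorem (Ransford, 1995, §4.3) gives

$$
|c_k(a)|^{1/k}\le\epsilon_k^{\omega(a)}M^{1-\omega(a)},
$$

where $\omega(a)>0$ is the harmonic measure of $\mathcal E'$. Hence $h_a$ is entire for every $a$ in this half-disc.

Apply Lemma 5.1 on a disc inside the half-disc. It gives $3G_2G_4=4G_3^2$, which extends by analyticity to the whole section of the box at $\mu$. This holds for a set of $\mu$ of positive measure, and hence throughout the box.

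It follows that $\Lambda=G_{\psi\psi}^{-1/3}$ is affine in $\psi$, with coefficients analytic in $\mu$. By the first part of (11), $G$ is rational in $\psi$ with coefficients analytic in $\mu$. By (9), $\Delta$ is then rational in $\psi$ as well.

Now take any point of the box with $R=\infty$. By (11), $e^{2h_a}$ is rational in $\psi$, and $\psi$ is algebraic in $r$. So $e^{2h_a(r)}$ is an entire algebraic function, and hence a polynomial. It has no zeros, so it is constant, and $h_a\equiv0$. Each $c_k$ therefore vanishes on a set of positive measure, and so on $\Theta$. ∎

*Remark 3.* Theorem 5.2 shows that a nontrivial location and scale adjustment, or any nontrivial polynomial adjustment, can be exact only on a null set of $\hat\theta$. It makes no claim about individual values of $\hat\theta$, such as the countably many that are attainable with discrete data. Exceptional values do exist; see §6.3.

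### 5.2 Location-Scale Family

**Theorem 5.3.** *Suppose that $\log f$ is real-analytic on $\mathbb R$ with $(\log f)''<0$, and that the matrix $(X,y)$ has full column rank. Then $R<\infty$. In particular, $r^\star$ is not a polynomial in $r$.*

*Proof.* Write $X=(X_1,X_2)$, where $X_1$ is the column for $\psi$. Consider the regression on $X_2$ of a vector $y'$ outside its column space. In the coordinates $(1/\sigma,\beta/\sigma)$, familiar from Pratt (1981), the log-likelihood has negative definite Hessian. Its upper level sets are compact, since $-\log f$ grows at least linearly.

The maximum is therefore unique and nondegenerate. Its value $F(y')$, and the determinant $\Delta(y')>0$ of the observed information in the coordinates of §2.2, are real-analytic in $y'$. The same reasoning applies to the full model. Hence $r$ and $q$ are real-analytic in $\psi\in\mathbb R$.

For $\psi<0$ put $\epsilon=-1/\psi$, so that $y-\psi X_1=(X_1+\epsilon y)/\epsilon$. Scale equivariance gives

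$$
l_{\rm p}(\psi)=n\log\epsilon+F(X_1+\epsilon y),\qquad|j_{\lambda\lambda}(\hat\theta_\psi)|=\epsilon^{2(p-2)}\Delta(X_1+\epsilon y).
$$

As $d/d\psi=\epsilon^2\,d/d\epsilon$, the statistic $q=s/\rho$ extends analytically to $\epsilon=0$. So does $e^{-r^2/(2n)}$, which has a simple zero there. Hence, for all large $r$,

$$
q=Q\big(e^{-r^2/(2n)}\big),
$$

with $Q$ holomorphic near $0$.

Suppose that $h$ is entire. Then $q=re^{h(r)}$ for all real $\psi$. The function $H(u)=u^{1/2}\exp\{h(u^{1/2})\}$ is holomorphic for $\operatorname{Re}u>0$ and continuous for $\operatorname{Re}u\ge0$. It equals $Q(e^{-u/(2n)})$ for large real $u$, so by the identity theorem it has period $4\pi\mathrm in$. But $H(0)=0$ and $H(4\pi\mathrm in)\ne0$, a contradiction. ∎

## 6. Examples

### 6.1 Linear Regression with Normal Errors

Here $r^2=n\log(1+t^2/n)$, $s=te^{-r^2/n}$ and $\rho=e^{(p-2)r^2/(2n)}$. Hence

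$$
r^\star=\left(1-\frac p{2n}\right)r+\frac1{2r}\log\frac{e^{r^2/n}-1}{r^2/n}.
$$

The nearest singularities are at $r^2=\pm2\pi\mathrm in$, so $R=(2\pi n)^{1/2}$ for every design. The loss of a factor $p^{1/4}$ in §4 thus depends on the model and design, and is not caused by dimension alone.

### 6.2 A Non-Normal Model with $r^\star=r$

Fix $\kappa>0$. Let each observation be the sum of a Poisson number, with mean $1$, of independent pairs. The two components of a pair are independent gamma variables with shapes $1+\kappa$ and $\kappa$. The exponential family generated by $n$ such observations has

$$
K(\psi,\lambda)=n\{(1-\psi)^{-1-\kappa}(1-\lambda)^{-\kappa}-1\},\qquad\psi,\lambda<1 .
$$

Along a profile $K_\lambda$ is constant, and so is $(1-\psi)(1-\lambda)$. It follows that $K_\psi\propto(1-\psi)^{-2}$, $j_{\rm p}\propto(1-\psi)^{-3}$ and $j_{\lambda\lambda}\propto1-\psi$. This is condition (c) of Theorem 5.2. Whenever $\hat\theta$ exists,

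$$
r_{inf}=-r_{np}=\frac1{2r}\log\frac{1-\psi}{1-\hat\psi}.
$$

Both adjustments are nonzero, and they cancel for every $n$ and every $\psi$.

### 6.3 Exact Linearity at One Value of the Estimate

The principal branch $W$ of the Lambert function, defined by $We^W=x$, is a Bernstein function (Pakes, 2011; Kalugin, Jeffrey and Corless, 2012). So $e^{-W(x)}$ is the Laplace transform of a nonnegative variable $V$. If $\epsilon$ is an independent standard normal variable, $V^{1/2}\epsilon$ has cumulant generating function $-W(-\psi^2/2)$ near $0$.

Take $n$ observations from the exponential family that it generates, with $\hat\psi=0$. Then $r^2=-2nW(-\psi^2/2)$ and $t^2=n\psi^2=r^2e^{-r^2/(2n)}$. Therefore

$$
r^\star=\left(1-\frac1{4n}\right)r
$$

exactly. By Theorem 5.2, $R$ is finite for almost every other $\hat\psi$. The set of positive measure in part (a) of that theorem cannot be replaced by a single point.

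## 7. Additional Proof Details

### 7.1 Coefficients of $\Omega$

**Lemma 7.1.** *Let $\Omega(z)=\sum_{i\ge1}\Omega_iz^i$ be the inverse of $\eta+3(e^\eta-1)$ near $0$. Then $\Omega_1=1/4$, and $\Omega_i\ne0$ for all $i$.*

*Proof.* Put $x=3e^{\Omega(z)}$, so that $\Omega'=1/(1+x)$ and $dx/dz=x/(1+x)$. By induction, $\Omega^{(i)}=-xQ_i(x)/(1+x)^{2i-1}$ for $i\ge2$, where $Q_2=1$ and

$$
Q_{i+1}=(1+x)(Q_i+xQ_i')-(2i-1)xQ_i .
$$

Each $Q_i$ has integer coefficients and constant term $1$. At $z=0$ we have $x=3$, and $Q_i(3)\equiv1\pmod3$. ∎

### 7.2 Balanced Fits

Let $j_0=j(\theta_0)$ be the information at the true parameter, and define $w_0$ as $w$ with $j_0$ in place of $\hat\jmath$.

**Lemma 7.2.** *In logistic or Poisson regression, suppose that*

$$
\max_ix_i^\top j_0^{-1}x_i=O(p/n),\qquad\max_i|x_i^\top w_0|=O(n^{-1/2}),\qquad p=o(n^{1/2}).
$$

*Then there are constants $c,C>0$ such that, with probability tending to one, $\hat\theta$ exists and (2) holds with $N=cn$ and $P=Cp$.*

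*Proof.* Choose coordinates in which $j_0=I$, and let $M=\max_i\|x_i\|$, so that $Mp^{1/2}\to0$. We begin with the usual self-concordance argument (Bach, 2010). Since $|c'''|\le c''$ on $\mathbb R$,

$$
e^{-M\|\theta-\theta_0\|}I\preceq j(\theta)\preceq e^{M\|\theta-\theta_0\|}I .
$$

The score at $\theta_0$ has norm $O_p(p^{1/2})$. By concavity, $\hat\theta$ exists with probability tending to one, $\|\hat\theta-\theta_0\|=O_p(p^{1/2})$, and $\|\hat\jmath-I\|=o_p(1)$. This gives the second bound in (2).

Let $V_i$ and $\hat V_i$ be the true and fitted variances. With probability tending to one, $|\hat V_i-V_i|\le2V_i|x_i^\top(\hat\theta-\theta_0)|$ for all $i$. Since $\sum V_ix_ix_i^\top=I$, the argument behind (4) gives

$$
\|(\hat\jmath-I)w_0\|\le2\|\hat\theta-\theta_0\|\max_i|x_i^\top w_0|=O_p\{(p/n)^{1/2}\}.
$$

Finally, $w$ is a multiple $1+o_p(1)$ of $\hat\jmath^{-1}w_0=w_0-\hat\jmath^{-1}(\hat\jmath-I)w_0$. Therefore

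$$
\max_i|x_i^\top w|\le\{1+o_p(1)\}\max_i|x_i^\top w_0|+O_p(p/n).
$$

As $p/n=o(n^{-1/2})$, this gives the first bound in (2). ∎
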